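\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Ch}{\widehat C}
\newcommand{\est}{\widehat\vartheta}
\newcommand{\orc}{\widehat\vartheta_{oracle}}
\newcommand{\ex}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pd}{P_\delta}
\newcommand{\Qd}{Q_\delta}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Poiss}{Poiss}
\DeclareMathOperator{\bias}{bias}
\allowdisplaybreaks[1]

\begin{document}

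\title{Efficient estimation of the volume\\ at every convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex body in $\R^d$, $d\ge2$, is observed through uniformly scattered points. The volume estimator of Baldin and Rei\ss{} is known to attain the minimax rate and to mimic the best unbiased estimator. We prove that it is asymptotically efficient among all estimators, biased or not, at every convex body. The local minimax risk is asymptotically equal to the variance of the best unbiased estimator, already on neighbourhoods whose radius is a large multiple of its standard deviation. The bounds are non-asymptotic and uniform over all convex bodies, whatever their boundary. As a consequence, we find the exact minimax constant in closed form, both for Poisson samples and for samples of fixed size. The main ingredient is a quantitative form of the completeness of the convex hull.
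\end{abstract}

\section{Introduction}

The volume of the support of a density is a basic example of a functional in an irregular statistical model. For a convex support, the minimax theory goes back to \citet{KT93}, and \citet{Gay97} identified the optimal rate. \citet{BR16} attained this rate over all convex bodies by a simple correction of the volume of the convex hull, and they determined the best unbiased estimator. Their construction has been extended to other hull operators by \citet{Bal17} and \citet{LM22}. For smooth bodies, \citet{Gry19} proved a central limit theorem for the best unbiased estimator, and \citet{CDH25} gave error bounds with explicit dependence on the dimension for a closely related estimator. For functionals of H\"older boundaries, unbiased estimators and global and local minimax rates are due to \citet{RS17} and \citet{RW19}. For convex bodies, all optimality results known to us either concern the worst-case rate or compare with unbiased competitors only. Unbiasedness is a severe restriction here, since only one function of the sufficient statistic satisfies it.

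Our purpose is to remove this restriction without losing the constant, and to do so near each individual body. We observe a Poisson point process (PPP) $\N=\{X_1,\dots,X_N\}$ of intensity $\lambda>0$ on a convex body $C\subseteq\R^d$, $d\ge2$. Let $\Ch$ be its convex hull, $N_\partial$ the number of vertices of $\Ch$ and $N_\circ=N-N_\partial$. The estimators of \citet{BR16} for known and for unknown intensity are
\[
\orc=|\Ch|+\frac{N_\partial}{\lambda},\qquad \est=\frac{N+1}{N_\circ+1}\,|\Ch| .
\]
They show that $\orc$ has minimal variance among unbiased estimators (UMVU), namely
\[
\sigma_\lambda^2(C)=\lambda^{-1}\E[|C\setminus\Ch|]=\lambda^{-2}\mu_\lambda(C),\qquad\text{where }\mu_\lambda(C)=\E[N_\partial],
\]
and their main oracle inequality bounds the risk of $\est$ in terms of $\sigma_\lambda^2(C)$.

In Section~\ref{SecKnown} we consider the neighbourhoods
\[
\U_h(C)=\bigl\{B\subseteq C\text{ convex body}:\ |C\setminus B|\le h\,\sigma_\lambda(C)\bigr\}.
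\]
Our main result, Theorem~\ref{ThmMain}, is a non-asymptotic form of the statement
\begin{equation}\label{EqIntro}
\inf_T\sup_{B\in\U_h(C)}\E_B[(T-|B|)^2]=(1+o(1))\,\sigma_\lambda^2(C)
\quad\text{if } h\to\infty,\ \frac{h^2}{\mu_\lambda(C)}\to0 .
\end{equation}
Here $T$ runs over all estimators, which may depend on $\lambda$ and $C$, and the convergence is uniform in $C$. This is a local minimax theorem in the sense of \citet{Haj72}, with the UMVU variance in the place of the inverse Fisher information. It fails for bounded $h$, so the size of the neighbourhoods cannot be reduced.

Section~\ref{SecUnknown} treats unknown intensity. An exact formula for the risk of $\est$ leads to Theorem~\ref{ThmOracle}, an oracle inequality with leading constant tending to one whose benchmark is the local minimax risk \eqref{EqIntro}. In Section~\ref{SecConst} we deduce the exact global minimax constant and transfer the results to samples of fixed size.

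The lower bound builds on several known ideas. We apply the Cauchy--Schwarz inequality to a linear combination of likelihood ratios, as \citet{Bar49} did; see \citet{DS23} for such bounds in a PPP boundary model. The bias is handled in the spirit of \citet{HL51}. That completeness can force efficiency is familiar from mixture models, see \citet{TL84} and \citet{Zha05}. The new step is Proposition~\ref{PropRep}. Starting from the representation of $\orc-|C|$ as a Kabanov--Skorohod integral by \citet{LM22}, it approximates this error by likelihood ratios of small convex perturbations of $C$, with bounds that do not depend on $C$. The geometric tools are collected in Section~\ref{SecCaps}, and the proofs of Proposition~\ref{PropRep} and Lemma~\ref{LemCont} form the Appendix.

\section{Digression on caps and Macbeath regions}\label{SecCaps}

We write $\lesssim$ for an inequality up to a factor depending only on $d$. A dilation by $\lambda^{1/d}$ makes the intensity equal to one, multiplies volumes and $\sigma_\lambda$ by $\lambda$, and preserves $\mu_\lambda$. Unless $\lambda$ is displayed, we therefore take $\lambda=1$ and put
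\[
n=|C|,\qquad \mu=\mu(C)=\E[|C\setminus\Ch|]\le n .
\]
From \citet[Thms.~3.1 and 3.2]{BR16} we use that $N_\circ$ is $\Poiss(|\Ch|)$-distributed given $\Ch$, and that $\orc$ is unbiased with variance $\mu$. Let $\Ch_k$ be the hull of $k$ independent uniform points in $C$. The bounds in \citet{BL88} and their Poissonised form read
\begin{equation}\label{EqBL}
\E[|C\setminus\Ch_k|]\lesssim k^{-2/(d+1)}|C|,\qquad
(\log n)^{d-1}\lesssim\mu\lesssim n^{(d-1)/(d+1)}\quad(n\ge2).
\end{equation}

For $x\in C$, the Macbeath region, its dilates and its volume are
\[
M(x)=C\cap(2x-C),\qquad M(x,r)=x+r(M(x)-x),\qquad u(x)=|M(x)| .
\]
A \emph{cap} is an intersection of $C$ with a closed half-space, of positive volume. It can be written as $K=\{x\in C:\ell(x)\le1\}$ with $\ell$ affine and $\min_C\ell=\ell(p)=0$ for some $p\in C$. We set $K^s=\{x\in C:\ell(x)\le s\}$. Convexity and $\ell\ge0$ on $M(x)$ give
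\begin{equation}\label{EqCap}
K^s\subseteq p+s(K-p)\quad(s\ge1),\qquad |\ell(y)-\ell(x)|\le r\ell(x)\quad(y\in M(x,r)).
\end{equation}
In particular $|K^s|\le s^d|K|$. Let $V_s(x)$ be the union of all caps of volume at most $s$ that contain $x$. The relation $y\in V_s(x)$ is symmetric.

Two elementary estimates will be needed. If the range of an affine function $\ell$ on a convex body $G$ has length $w$, then comparison with the two cones over a largest section gives
\begin{equation}\label{EqSlab}
|G\cap\{a\le\ell\le a+t\}|\le d\,t\,|G|/w .
\end{equation}
If $G=-G$ and $y$ is not an interior point of $rG$, then
\begin{equation}\label{EqCone}
|\conv(G\cup\{y\})|\ge r|G|/(2d).
\end{equation}
To see this, separate $y$ from $rG$ by a hyperplane and take the cone with apex $y$ over the parallel central section of $G$, which is a largest one.

The next two lemmas are versions of standard facts from \citet{ELR70} and \citet{BL88}. We prove them in the form required later.

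\begin{lemma}\label{LemMac}
Let $x$ be an interior point of $C$ and $a_d=d2^{d+1}$.
\begin{enumerate}
\item[(a)] The function $u^{1/d}$ is concave on $C$.
\item[(b)] Every cap containing $x$ has volume at least $u(x)/2$, and one of them has volume at most $(2d)^du(x)$.
\item[(c)] We have $V_s(x)\subseteq M(x,a_ds/u(x))$ and hence $|V_s(x)|\lesssim s^du(x)^{1-d}$.
\item[(d)] If $n\ge2^d$, then $|\{u\le t\}|\lesssim(t\vee t^{1/d})\,\mu$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $M((1-t)x+ty)\supseteq(1-t)M(x)+tM(y)$ and the Brunn--Minkowski inequality.

In (b), the lower bound holds by the symmetry of $M(x)$. For the upper bound, choose affine coordinates in which $x=0$ and the largest ellipsoid in $M(x)$ is the unit ball. John's theorem provides unit vectors $w_i\in\partial M(x)$ and $c_i>0$ with $\sum c_iw_iw_i^\top=\mathrm{Id}$, so that $\sum c_i=d$. Changing signs, we may assume $w_i\in\partial C$, and then $\langle y,w_i\rangle\le1$ on $C$. On the cap $\{y\in C:\sum c_i\langle y,w_i\rangle\ge0\}$ we have
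\[
\|y\|_2\le\sum c_i|\langle y,w_i\rangle|\le\sum c_i(2-\langle y,w_i\rangle)\le2d .
\]

For (c), let $K\ni x$ be a cap with $|K|\le s$. Then $K^2$ contains $M(x)$ and $K$ and has volume at most $2^ds$, so \eqref{EqCone} applies.

For (d), note that $\P(x\notin\Ch)\ge\exp(-(2d)^du(x))$ by (b), which settles $t=1$. Let $o$ maximise $u$. Since $\int_Cu=2^{-d}n^2$, we have $u(o)\ge1$. For $b\in\partial C$ put $x_s=b+s(o-b)$. The function $s\mapsto u(x_s)$ is continuous and non-decreasing on $[0,1]$ and vanishes at $0$. Let $s_b(t)$ be the largest $s\in[0,1]$ with $u(x_s)\le t$. In polar coordinates, $|\{u\le t\}|/n$ is an average of $1-(1-s_b(t))^d$ over $b$. It thus suffices to show $s_b(t)\lesssim(t\vee t^{1/d})s_b(1)$. For $t\le1$ this follows from (a). For $t>1$, let $0<s<s'\le1/2$. The set $M(x_{s'})-x_{s'}$ contains $\frac12(M(x_s)-x_s)$ and $s'(o-b)$, while $s(o-b)$ is a boundary point of $M(x_s)-x_s$. Hence \eqref{EqCone} yields $u(x_s)\le d2^d(s/s')u(x_{s'})$. The choice $s'=s_b(t)/2$ gives $s_b(1)\ge s_b(t)/(a_dt)$.
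\end{proof}

If $N>d$, then almost surely the hyperplane of each facet of $\Ch$ passes through $d$ points of $\N$ and cuts off a \emph{facet cap}, whose interior contains no point of $\N$. Each $x\in C\setminus\Ch$ lies strictly beyond one of these hyperplanes. Let $\mathcal E_s(x)$ be the event that $N\le d$ or that $x$ lies in a facet cap of volume at least $s$.

\begin{lemma}\label{LemFacet}
For interior points $x$ of $C$ and $0\le s\le n$,
\[
\P(\mathcal E_s(x))\lesssim(1\wedge u(x))^{-d^2}\ex^{-s/2},\qquad \P(x\notin\Ch)\lesssim\ex^{-u(x)/4}.
\]
\end{lemma}

\begin{proof}
If a facet cap contains $x$ and has volume in $[k-1,k)$, the vertices of the facet lie in $V_k(x)$. By the Mecke formula, the expected number of such facets is at most $2|V_k(x)|^d\ex^{-(k-1)}$. Sum over the integers $k>s$, using Lemma~\ref{LemMac}(c), and add $\P(N\le d)\lesssim\ex^{-n/2}$. The second bound is trivial for $u(x)\le1$. Otherwise it follows from the first one with $s=u(x)/2$ and Lemma~\ref{LemMac}(b).
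\end{proof}

From now on $n\ge2^d$. For an accuracy parameter $\delta\in(0,1/2]$ we set
\[
\gamma=\delta^d,\qquad L=1/\delta,\qquad \Sigma=\{x\in C:\gamma\le u(x)\le2L\}.
\]
The symbols $\Pd$ and $\Qd$ stand for $\delta^{-c}$ and $\exp(\delta^{-c})$, respectively, with a sufficiently large exponent $c$ that depends only on $d$ and may change from line to line. Lemma~\ref{LemMac}(d) gives $|\Sigma|\lesssim L\mu$ and, for any $a>0$ depending only on $d$,
\begin{equation}\label{EqShell}
|\{u<\gamma\}|+\int_{\{u>2L\}}\ex^{-au(x)}\,dx+|\Sigma|\gamma^{-d^2}\ex^{-L/2}\lesssim\delta\mu .
\end{equation}
By Lemma~\ref{LemFacet}, this has the following consequence for $n\ge L$: \emph{apart from a set of expected volume $O(\delta\mu)$, every point of $C\setminus\Ch$ lies in $\Sigma$ and in a facet cap of volume less than $L$.}

Finally, a set of volume $o(\mu)$ has little overlap with most small caps.

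\begin{lemma}\label{LemOverlap}
If $A\subseteq C$ is a Borel set with $|A|\le t\mu$, $0<t\le1$, then for all $s\ge1$
\[
\int_\Sigma|A\cap V_s(x)|\,dx\le\Pd\,s^d\,t^{1/(d^2+1)}\mu .
\]
\end{lemma}

\begin{proof}
Let $\beta=t^{1/(d^2+1)}$. For $x\in\Sigma$, the set $V_s(x)$ lies in the convex set $G=C\cap M(x,a_ds/\gamma)$, and $|G|\le\Pd s^d$. By concavity, $u\ge\beta^d\gamma$ on $x+(1-\beta)(G-x)$. Hence $|V_s(x)\cap\{u<\beta^d\gamma\}|\le d\beta|G|$. If instead $u(y)\ge\beta^d\gamma$, then $|V_s(y)|\le\Pd s^d\beta^{-d^2}$. By symmetry and Fubini's theorem, the integral is at most $\Pd s^d(\beta\mu+\beta^{-d^2}|A|)$.
\end{proof}

\section{Known intensity: efficiency among all estimators}\label{SecKnown}

We denote the local minimax risk by
\[
\mathcal R_{\lambda,h}(C)=\inf_T\sup_{B\in\U_h(C)}\E_B[(T-|B|)^2],
\]
where $T$ is any measurable function of the PPP of intensity $\lambda$ on $B$.

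\begin{theorem}\label{ThmMain}
For each $d\ge2$ there is a constant $c>0$ with the following property. Let $\eps\in(0,1/2]$ and $h_0=\exp(\eps^{-c})$. For every convex body $C\subseteq\R^d$, every $\lambda>0$ and every $h$ with
\begin{equation}\label{EqRange}
h_0\le h\le\sqrt{\mu_\lambda(C)}\big/h_0,
\end{equation}
we have
\[
(1-\eps)\,\sigma_\lambda^2(C)\le\mathcal R_{\lambda,h}(C)\le\sup_{B\in\U_h(C)}\sigma_\lambda^2(B)\le(1+\eps)\,\sigma_\lambda^2(C).
\]
\end{theorem}

\begin{remark}
By \eqref{EqBL}, the range \eqref{EqRange} is non-empty as soon as $\lambda|C|$ exceeds a threshold depending only on $\eps$ and $d$. The lower bound extends to all larger $h$ by monotonicity. It is necessary that $h_0\to\infty$ as $\eps\to0$: for fixed $h$ and $\lambda\to\infty$, the estimator $|C|+\frac{h^2}{1+h^2}(\orc-|C|)$ has risk at most $(\frac{h^2}{1+h^2}+o(1))\sigma_\lambda^2(C)$ on $\U_h(C)$. We do not claim that our dependence of $h_0$ on $\eps$ is optimal.
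\end{remark}

For a convex body $B$ and a closed convex set $F$, the likelihood ratio of $\P_{B\cap F}$ with respect to $\P_B$ is
\[
\Lambda_B(F)=\ex^{|B\setminus F|}\one(\N\subseteq F).
\]
Completeness of the convex hull, proved by \citet{BR16}, implies that $\orc-|C|$ is an $L^2$-limit of linear combinations of the $\Lambda_C(F)$. It gives no control over the sets or the coefficients. The following proposition achieves the approximation with cuts of bounded volume and with total weight of order $\mu$. We state the two consequences that we need.

\begin{proposition}\label{PropRep}
Let $\mu\ge\Qd$. There is a signed measure $\nu$ on the closed convex sets $F$ with $|C\setminus F|\le\Pd$, of total mass zero and total variation at most $\Qd\mu$, with the following property. For every convex body $B\subseteq C$ with $|C\setminus B|\le\mu/\Qd$ and $W_B=\int\Lambda_B(F)\,\nu(dF)$,
\[
\int|B\cap F|\,\nu(dF)\ge(1-c_1\sqrt\delta)\mu,\qquad \E_B[W_B^2]\le(1+c_1\sqrt\delta)\mu,
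\]
where $c_1$ depends only on $d$.
\end{proposition}

For the upper bound, we need to know that the oracle risk hardly increases inside the neighbourhood.

\begin{lemma}\label{LemCont}
If $\mu\ge\Pd$ and $B\subseteq C$ is a convex body with $|C\setminus B|\le\mu/\Pd$, then $\mu(B)-\mu(C)\lesssim\delta\mu(C)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Take $\delta=c_2\eps^2$ with a small constant $c_2=c_2(d)$. For large $c$, the number $h_0$ exceeds each of the finitely many quantities of type $\Qd$ that occur. By \eqref{EqRange}, we have $\mu\ge h_0^4$ and $|C\setminus B|\le\mu/h_0$ for $B\in\U_h(C)$. The second inequality of the theorem follows by choosing $T=\orc$, and the third one is Lemma~\ref{LemCont}.

For the first one, let $T$ have maximal risk $r^2$ on $\U_h(C)$. We may assume $0\le T\le n$. Put $\bias(B)=\E_B[T]-|B|$, so that $|\bias|\le r$ on $\U_h(C)$. Write the measure of Proposition~\ref{PropRep} as $\nu=b(\pi_+-\pi_-)$ with probability measures $\pi_\pm$ and $0<b\le\Qd\mu$. With $\Pd$ from the proposition and $k=\lfloor h\sqrt\mu/\Pd\rfloor\ge1$, every intersection of $C$ with at most $k$ of the sets $F$ belongs to $\U_h(C)$.

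For $0\le i\le k$, let $m_i$ be the mean of $\bias(C\cap F_1\cap\dots\cap F_k)$ when the sets are independent, the first $i$ have law $\pi_+$ and the others have law $\pi_-$. Since $m_k-m_0\ge-2r$, some $i$ satisfies $m_{i+1}-m_i\ge-2r/k$. This difference is an average of $b^{-1}\int\bias(B\cap F)\,\nu(dF)$ over bodies $B$ obtained from $C$ by $k-1$ intersections. For one such body, therefore,
\[
\int\bias(B\cap F)\,\nu(dF)\ge-\frac{2br}{k}.
\]
As $\nu$ has total mass zero, $\E_B[W_B]=0$. A change of measure gives
\[
\E_B[(T-|B|)W_B]=\int\E_{B\cap F}[T]\,\nu(dF)\ge(1-c_1\sqrt\delta)\mu-\frac{2br}{k}.
\]
By the Cauchy--Schwarz inequality, the left-hand side is at most $r(1+c_1\sqrt\delta)^{1/2}\sqrt\mu$. Moreover, $2b/k\le4\Pd\Qd\sqrt\mu/h\le\delta\sqrt\mu$. We arrive at
\[
r\ge\frac{1-c_1\sqrt\delta}{(1+c_1\sqrt\delta)^{1/2}+\delta}\,\sqrt\mu ,
\]
which implies $r^2\ge(1-\eps)\mu$ for small $c_2$.
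\end{proof}

\section{Unknown intensity: a local minimax oracle inequality}\label{SecUnknown}

The risk of $\est$ can be computed exactly. The argument is the exchangeability trick of \citet{Efr65} and \citet{Buc05}; see \citet{LM26} for identities of this kind for general Poisson hulls. Let $\P^{(k)}$ and $\E^{(k)}$ refer to the uniform model, in which $N=k$ is fixed.

\begin{lemma}\label{LemExact}
For every convex body $C$ and every $k\ge0$,
\[
\E^{(k)}\Bigl[\Bigl(\frac{\est}{|C|}-1\Bigr)^2\Bigr]
=\E^{(k+2)}\Bigl[\frac{N_\partial\,\one(N_\circ\ge2)}{(k+2)(N_\circ-1)}\Bigr]
+2\P^{(k+1)}(N_\circ=0)-\P^{(k+2)}(N_\circ\le1).
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be a bounded measurable function of the hull. Given the first $k$ points, $X_{k+1}$ falls into their hull with probability $|\Ch_k|/|C|$, in which case the hull is unchanged and $N_\circ$ increases by one. Thus, by exchangeability,
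\begin{align*}
|C|\,\E^{(k+1)}[\varphi(\Ch)\one(N_\circ\ge1)]
&=(k+1)|C|\,\E^{(k+1)}\bigl[\varphi(\Ch)N_\circ^{-1}\one(X_{k+1}\in\Ch_k)\bigr]\\
&=\E^{(k)}[\est\,\varphi(\Ch)].
\end{align*}
In particular, $\E^{(k)}[\est]=|C|\,\P^{(k+1)}(N_\circ\ge1)$. For fixed sample size, $N_\circ$ is a function of the hull, so two applications of the identity give
\[
\E^{(k)}[\est^2]=|C|\,\E^{(k+1)}\Bigl[\frac{(k+1)|\Ch|}{N_\circ}\one(N_\circ\ge1)\Bigr]
=|C|^2\,\E^{(k+2)}\Bigl[\frac{(k+1)N_\circ\one(N_\circ\ge2)}{(k+2)(N_\circ-1)}\Bigr].
\]
Now insert $(k+1)N_\circ=(k+2)(N_\circ-1)+N_\partial$ and expand the square.
\end{proof}

\citet{BR16} proved that their oracle inequality is asymptotically exact in the plane, for smooth bodies and for polytopes. Together with an elementary moment bound, of which \citet{Paf26} gives more general versions, the lemma covers all bodies at once.

\begin{proposition}\label{PropRisk}
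For all convex bodies $C$ and $\lambda>0$ with $\lambda|C|\ge2^d$,
\[
\Bigl|\frac{\E[(\est-|C|)^2]}{\sigma_\lambda^2(C)}-1\Bigr|\lesssim\frac{\E[|C\setminus\Ch|]}{|C|}\lesssim(\lambda|C|)^{-2/(d+1)} .
\]
\end{proposition}

\begin{proof}
The Poisson weights $p_k=\ex^{-n}n^k/k!$ satisfy $np_k=(k+1)p_{k+1}$. Mixing Lemma~\ref{LemExact} over $k$ therefore gives
\begin{equation}\label{EqExact}
\begin{split}
\E[(\est-n)^2]={}&\E\Bigl[\Bigl(N_\partial+\frac{N_\partial^2}{N_\circ-1}\Bigr)\one(N_\circ\ge2)\Bigr]\\
&+2n\,\E[N\one(N_\circ=0)]-\E[N(N-1)\one(N_\circ\le1)].
\end{split}
\end{equation}
Fix an integer $p$ depending only on $d$, and split $\N$ into $p$ independent processes of intensity $1/p$. Then $|C\setminus\Ch|^p$ is at most the product of their missing volumes. By Lemma~\ref{LemFacet}, rescaled, and Lemma~\ref{LemMac}(d), each factor has mean $\lesssim\int_C\ex^{-u/(4p)}\lesssim\mu$. Hence $\E[|C\setminus\Ch|^p]\lesssim\mu^p$. Since $N_\partial=(\orc-n)+|C\setminus\Ch|$ and $\mu\gtrsim1$, also $\E[N_\partial^2]\lesssim\mu^2$.

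Let $\mathcal G=\{N_\circ\ge1+n/4\}$. The conditional Poisson law of $N_\circ$, Markov's inequality with large $p$ and \eqref{EqBL} yield
\[
\P(\mathcal G^c)\le\P(|C\setminus\Ch|>n/2)+\P(\Poiss(n/2)<1+n/4)\lesssim n^{-6}.
\]
Subtracting $\mu=\E[N_\partial]$ from \eqref{EqExact} and using the Cauchy--Schwarz inequality, we obtain
\[
|\E[(\est-n)^2]-\mu|\lesssim n^{-1}\E[N_\partial^2]+\E[(N^2+n^2)\one_{\mathcal G^c}]\lesssim\mu^2/n .\qedhere
\]
\end{proof}

The estimator $\est$ involves none of $\lambda$, $C$ and $h$. It nevertheless matches the best estimator that is given all three.

\begin{theorem}\label{ThmOracle}
After enlarging $c=c(d)$, the following holds under the assumptions of Theorem~\ref{ThmMain}:
\[
\sup_{B\in\U_h(C)}\E_B[(\est-|B|)^2]\le(1+\eps)\inf_T\sup_{B\in\U_h(C)}\E_B[(T-|B|)^2].
\]
\end{theorem}

\begin{proof}
Each $B\in\U_h(C)$ has $|B|\ge\mu/2\ge h_0^4/2$. For large $c$, Proposition~\ref{PropRisk} thus bounds the risk of $\est$ at $B$ by $(1+\eps/8)\mu(B)$. It remains to apply Theorem~\ref{ThmMain} with $\eps/8$.
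\end{proof}

\section{Exact constants and samples of fixed size}\label{SecConst}

Every asymptotic formula for the missing volume now gives an exact local minimax constant. For instance, let $C$ be a polytope with $f$ complete flags. \citet{BB93} prove
\[
\frac{\E[|C\setminus\Ch_k|]}{|C|}=(1+o(1))\frac{f}{(d+1)^{d-1}(d-1)!}\,\frac{(\log k)^{d-1}}{k}.
\]
For $\lambda,h\to\infty$ with $h^2=o((\log\lambda)^{d-1})$, it follows that
\[
\mathcal R_{\lambda,h}(C)=(1+o(1))\frac{f}{(d+1)^{d-1}(d-1)!}\,\frac{(\log\lambda)^{d-1}}{\lambda^2}.
\]
The logarithmic factor in the adaptive rate of \citet{BR16} is thus unavoidable on these neighbourhoods of a polytope.

For the global problem we use two classical results. By \citet{Gro74}, ellipsoids maximise $\E[|C\setminus\Ch_k|]/|C|$ for every $k$. By \citet{Wie78}, see also \citet{Sch94}, this maximum equals $(w_d+o(1))k^{-2/(d+1)}$, where
\[
w_d=\frac{d\,(d^2+d+2)(d^2+1)}{2(d+3)\,(d+1)!}\;\Gamma\Bigl(\frac{d^2+1}{d+1}\Bigr)\Bigl(\frac{(d+1)\,\omega_d}{\omega_{d-1}}\Bigr)^{2/(d+1)}
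\]
and $\omega_d$ is the volume of the unit ball in $\R^d$. For example, $w_2\approx3.38$ and $w_3=\frac{35}{8}\sqrt{\pi/3}$.

\begin{theorem}\label{ThmGlobal}
Let $\mathcal C$ be a non-empty class of convex bodies of volume at most $v$ which contains all convex sub-bodies of its members. As $\lambda\to\infty$,
\[
\inf_T\sup_{C\in\mathcal C}\E_C[(T-|C|)^2]=(1+o(1))\sup_{C\in\mathcal C}\sigma_\lambda^2(C),
\]
and $\est$ attains this asymptotic risk. If $\mathcal C$ contains an ellipsoid of volume $v$, then
\[
\lim_{\lambda\to\infty}\lambda^{(d+3)/(d+1)}\inf_T\sup_{C\in\mathcal C}\E_C[(T-|C|)^2]=w_d\,v^{(d-1)/(d+1)} .
\]
\end{theorem}

\begin{proof}
By \eqref{EqBL}, $\sup_{\mathcal C}\mu_\lambda\to\infty$. The lower bound is Theorem~\ref{ThmMain} at a body that nearly attains this supremum. For the upper bound, fix a large $n_0$. Proposition~\ref{PropRisk} bounds the risk of $\est$ by $(1+O(n_0^{-2/(d+1)}))\sigma_\lambda^2(C)$ if $\lambda|C|\ge n_0$. Otherwise the risk is $O(\lambda^{-2})$ by \eqref{EqExact}, which is negligible. Finally, by the results just quoted, the maximum of $\mu_\lambda(C)$ subject to $\lambda|C|=n$ is attained by ellipsoids and equals $(w_d+o(1))n^{(d-1)/(d+1)}$ as $n\to\infty$.
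\end{proof}

The same conclusions hold in the uniform model.

\begin{theorem}\label{ThmUniform}
Let $C_k$ be any convex bodies and $\lambda_k=k/|C_k|$. Let $h_k\to\infty$ with $h_k^2=o(\mu_{\lambda_k}(C_k))$, and form $\U=\U_{h_k}(C_k)$ with intensity $\lambda_k$. As $k\to\infty$,
\[
\inf_T\sup_{B\in\U}\E^{(k)}_B[(T-|B|)^2]=(1+o(1))\,\sigma_{\lambda_k}^2(C_k).
\]
Moreover, with the supremum over all convex bodies in $\R^d$,
\[
\lim_{k\to\infty}k^{(d+3)/(d+1)}\inf_T\sup_B\E_B^{(k)}\Bigl[\Bigl(\frac{T}{|B|}-1\Bigr)^2\Bigr]=w_d .
\]
The estimator $\est$ attains both asymptotic risks.
\end{theorem}

\begin{proof}
We first note that
\begin{equation}\label{EqIntensity}
\sigma_{\lambda'}(B)/\sigma_\lambda(B)\to1\quad\text{uniformly in $B$, if }\lambda'/\lambda\to1\text{ and }\lambda|B|\to\infty .
\end{equation}
Indeed, let $\lambda=1<\lambda'$ and add an independent PPP of intensity $\lambda'-1$. The missing volume can only decrease. A facet cap of volume less than $L$ receives no new point with probability at least $\ex^{-(\lambda'-1)L}$. By the statement after \eqref{EqShell}, the expected missing volume remains at least $\ex^{-(\lambda'-1)L}(1-O(\delta))\mu(B)$, and $\delta$ is arbitrary.

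Rescale so that $|C_k|=k$, and put $\lambda_\pm=1\pm k^{-1/(d+1)}$. By \eqref{EqBL}, $|B|=k(1-O(k^{-2/(d+1)}))$ for $B\in\U$. By Chernoff's bound, a PPP on $B$ has at least $k$ points at intensity $\lambda_+$, and at most $k$ points at intensity $\lambda_-$, with probability $1-O(k^{-3})$.

Let $T$ be an estimator based on $k$ points, with values in $[0,k]$ without loss of generality. Average it over all $k$-tuples of distinct points of the PPP of intensity $\lambda_+$, and return $0$ if $N<k$. On $\U$, the risk of this estimator exceeds that of $T$ by at most $O(1/k)$. Theorem~\ref{ThmMain} at intensity $\lambda_+$ and \eqref{EqIntensity} give the local lower bound. Taking balls for $C_k$ gives the global one.

For the upper bounds, let $B$ be any convex body and $j\in\{k+1,k+2\}$. The probability that $p$ specified points out of $j$ are vertices is at most $\E[(|B\setminus\Ch_{j-p}|/|B|)^p]$. This is $O(k^{-2p/(d+1)})$ for fixed $p$, by \eqref{EqBL} and a splitting of the sample into $p$ groups. Markov's inequality for factorial moments yields $\P^{(j)}_B(N_\partial>tk)=O(k^{-3})$ for each fixed $t>0$. Lemma~\ref{LemExact} and Efron's identity $\E_B^{(k+2)}[N_\partial]=(k+2)\E[|B\setminus\Ch_{k+1}|]/|B|$ now show, uniformly in $B$,
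\[
\E_B^{(k)}\Bigl[\Bigl(\frac{\est}{|B|}-1\Bigr)^2\Bigr]\le(1+o(1))\frac{\E[|B\setminus\Ch_{k+1}|]}{k|B|}+O(k^{-3}).
\]
The global upper bound follows from the results of Groemer and Wieacker. For $B\in\U$, comparison with the PPP of intensity $\lambda_-$ and \eqref{EqIntensity} give $\E[|B\setminus\Ch_{k+1}|]\le(1+o(1))\mu(B)$. Lemma~\ref{LemCont} completes the proof.
\end{proof}

\section{Appendix}

\subsection{Proof of Proposition~\ref{PropRep}}

We first describe the missing set by finitely many directions. We then approximate each resulting term by likelihood ratios, which come from intersecting $C$ with a cone and cutting off its tip. Throughout, $n\ge\mu\ge\Qd$.

Put $C_1=\{u\ge2^{-d}\gamma\}$ and $R=a_d4^dL/\gamma$. By concavity, $M(x,1/2)\subseteq C_1$ for $x\in\Sigma$. Let $\mathcal L$ be the set of affine functions $\ell$ with $\min_C\ell=0$ whose cap $K=C\cap\{\ell\le1\}$ has volume $L$ and meets $\Sigma$. Since $n>L$, the range of $\ell$ on $K$ is $[0,1]$. Lemma~\ref{LemMac}(c) shows
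\begin{equation}\label{EqLocal}
K^2\subseteq M(x,R)\qquad\text{for all }x\in K^2\cap C_1 .
\end{equation}
We equip $\mathcal L$ with the distance $\sup_C|\ell\wedge2-\ell'\wedge2|$. For a family $(\ell_j)$ in $\mathcal L$ with caps $K_j$, call $i$ and $j$ \emph{adjacent} if $K_i^2\cap K_j^2\cap C_1\ne\emptyset$. The set $C_1$ matters here, as arbitrarily many caps may meet near a corner of $C$.

\begin{lemma}\label{LemNet}
Let $0<\rho\le1/2$. A $\rho$-separated family in $\mathcal L$ has at most $\Pd\rho^{-d-1}\mu$ members, and each index is adjacent to at most $\Pd\rho^{-d-1}$ indices.
\end{lemma}

\begin{proof}
Let $x\in C_1$ and $s=2+2R$, and consider the indices $j$ with $\ell_j(x)\le s$. By Lemma~\ref{LemMac}(c), their caps $K_j^s$ lie in $M(x,R')$ for some $R'\le\Pd$. These $\ell_j$ exceed $2$ on $C\setminus M(x,R')$, so they are $\rho$-separated in the supremum norm on $M(x,R')$. By \eqref{EqCap}, their norms are at most $s(1+R')$. The affine functions form a space of dimension $d+1$, and the volumetric packing bound gives
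\begin{equation}\label{EqCount}
\#\{j:\ell_j(x)\le2+2R\}\le\Pd\rho^{-d-1}\qquad(x\in C_1).
\end{equation}
Choose $x_j\in K_j\cap\Sigma$. If $y\in K_i^2\cap K_j^2\cap C_1$, then $x_j\in M(y,R)$ by \eqref{EqLocal}, and $\ell_i(x_j)\le2+2R$ by \eqref{EqCap}. Thus \eqref{EqCount} at $x_j$ bounds the number of indices adjacent to $j$.

The sets $M(x_j,1/2)\subseteq K_j^2\cap C_1$ have volume at least $2^{-d}\gamma$. They lie in $\{u\le2^{d+1}L\}$ by Lemma~\ref{LemMac}(b), and \eqref{EqCount} bounds their overlap. The bound on their number follows from Lemma~\ref{LemMac}(d).
\end{proof}

For a bounded measurable function $f(x,\N)$, the Kabanov--Skorohod integral is
\[
\I(f)=\sum_{X\in\N}f(X,\N\setminus\{X\})-\int_Cf(x,\N)\,dx .
\]
Write $D_yf(x)=f(x,\N\cup\{y\})-f(x,\N)$. The Mecke formula gives, see \citet{Las16},
\begin{equation}\label{EqIso}
\E[\I(f)]=0,\qquad \E[\I(f)^2]=\E\int_Cf^2\,dx+\E\int_C\int_CD_yf(x)\,D_xf(y)\,dx\,dy .
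\end{equation}
As observed by \citet{LM22}, the error $S=\orc-n$ equals $\I(f)$ for $f(x,\N)=\one(x\notin\Ch)$. We keep this meaning of $f$.

\begin{lemma}\label{LemSweep}
There are $\ell_1,\dots,\ell_m\in\mathcal L$, with $m\le\Pd\mu$ and each index adjacent to at most $\Pd$ indices, such that
\[
g(x,\N)=\one\bigl(x\in\Sigma\cap K_j\text{ and }\ell_j(x)<\min\nolimits_\N\ell_j\text{ for some }j\bigr)
\]
satisfies $\E[(S-\I(g))^2]\lesssim\delta\mu$.
\end{lemma}

\begin{proof}
Take a maximal $\rho$-separated family, with $\rho$ chosen below. Clearly $g\le f$. We claim that the double integral in \eqref{EqIso} vanishes for $f-g$. We may assume $x\neq y$ and $\ell_j(x)\ne\ell_j(y)$ for all $j$. If $D_xg(y)\ne0$, then some $j$ satisfies
\[
\ell_j(x)<\ell_j(y)\le1,\qquad \ell_j(y)<\min\nolimits_\N\ell_j .
\]
In this case $f(x,\cdot)=1$ and $g(x,\cdot)=\one(x\in\Sigma)$, whether or not $y$ is added, so $D_y(f-g)(x)=0$. The case $D_yg(x)\ne0$ is symmetric. In the remaining case the integrand is $D_yf(x)D_xf(y)$. If this is non-zero, then $\conv(\N\cup\{x\})=\conv(\N\cup\{y\})$ has $x\notin\Ch$ as a vertex, which forces $x=y$. This proves the claim, and so
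\[
\E[(S-\I(g))^2]=\E\int_C(f-g)\,dx .
\]

By the statement after \eqref{EqShell}, it suffices to consider points $x\in\Sigma$ in facet caps of volume less than $L$. Such a cap has the form $C\cap\{\ell\le\tau\}$ with $\ell\in\mathcal L$ and $\tau=\min_\N\ell<1$. Some $\ell_j$ is within distance $\rho$ of $\ell$. If $\ell(x)<\tau-2\rho$, then $\ell_j(x)<\tau-\rho\le\min_\N\ell_j$, and $g(x,\N)=1$. By \eqref{EqSlab}, each of these facets therefore contributes at most $2d\rho L$.

To count the facets, take a maximal $1/2$-separated family, which has at most $\Pd\mu$ members. The $d$ vertices of each facet in question lie in the doubled cap $K^2$ of one member. The expected number of these facets is thus at most $\Pd\mu(2^dL)^d$, independently of $\rho$. A choice $\rho=1/\Pd$ makes their total contribution at most $\delta\mu$, and Lemma~\ref{LemNet} gives the remaining assertions.
\end{proof}

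For non-empty $I\subseteq\{1,\dots,m\}$ set
\[
\Sigma_I=\{u\ge\gamma\}\cap\bigcap_{j\in I}K_j,\qquad U_I=\bigcup_{j\in I}K_j^2 .
\]
By Lemma~\ref{LemMac}(a) and (b), $\Sigma_I$ is a convex subset of $\Sigma$. Let $\J$ be the family of those $I$ with $\Sigma_I\ne\emptyset$. Inclusion--exclusion gives
\[
g=\sum_{I\in\J}(-1)^{\#I+1}g_I,\qquad
g_I(x,\N)=\one\bigl(x\in\Sigma_I,\ \ell_j(x)<\min\nolimits_\N\ell_j\text{ for all }j\in I\bigr).
\]
Write $I\sim I'$ if $U_I\cap U_{I'}\cap C_1\ne\emptyset$. The elements of any $I\in\J$ are pairwise adjacent. Consequently,
\begin{equation}\label{EqCliques}
\#I\le\Pd,\quad\#\J\le\Qd\mu,\quad\#\{I'\in\J:I'\sim I\}\le\Qd,\quad\sum_{I\in\J}\one_{\Sigma_I}\le\Qd\one_\Sigma .
\end{equation}

\begin{lemma}\label{LemTip}
Let $I\in\J$ and $0<\kappa\le1/(4R)$. There are a closed convex cone $\Gamma_I$ and a subset $\Delta_I$, with $\Gamma_I\setminus\Delta_I$ closed and convex, such that:
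\begin{enumerate}
\item[(a)] for $y\in\Sigma_I$, we have $C\setminus(y+\Gamma_I)\subseteq U_I$ and $y+\Delta_I\subseteq U_I\cap C_1$;
\item[(b)] $|U_I|\le\Pd$ and $\kappa^{2d}/\Pd\le|\Delta_I|\le\kappa$;
\item[(c)] $\E[(W_I-\I(g_I))^2]\le\Pd\sqrt\kappa$, where
\[
W_I=\frac1{|\Delta_I|}\int_{\Sigma_I}\one(\N\subseteq y+\Gamma_I)\Bigl(1-\ex^{|\Delta_I|}\one\bigl(\N\cap(y+\Delta_I)=\emptyset\bigr)\Bigr)\,dy .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x_0\in\Sigma_I$ and $i\in I$. Let $\|\cdot\|$ be the norm with unit ball $M(x_0)-x_0$, whose volume is at most $2L$, and let $\ell_j^0$ be the linear part of $\ell_j$. By \eqref{EqCap} and \eqref{EqLocal}, we have $|\ell_j^0(z)|\le\|z\|$ for $j\in I$, and $U=U_I$ lies in the ball of radius $R$ around $x_0$. In particular $|U|\le\Pd$. Define
\[
\Gamma=\Gamma_I=\{z:\ell_j^0(z)\ge\kappa\|z\|\text{ for all }j\in I\},\qquad
\Delta=\Delta_I=\{z\in\Gamma:\ell_i^0(z)<\kappa^2\}.
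\]
Then $\Gamma\setminus\Delta$ is closed and convex, $\|z\|\le\kappa$ on $\Delta$, and $|\Delta|\le2L\kappa^d\le\kappa$.

(a) Let $y\in\Sigma_I$, $z\in C$, $j\in I$ and $s=1\vee\ell_j(z)$. Both points lie in $K_j^s$, so $\|z-y\|\le2Rs$ by \eqref{EqCap}. If $z\notin y+\Gamma$, then some $j\in I$ satisfies $\ell_j(z)<1+2R\kappa(1\vee\ell_j(z))$, whence $\ell_j(z)<2$ and $z\in U$. Next, $M(x_0)\subseteq K_i^2\subseteq M(y,R)$ implies, by taking difference sets, that $M(x_0)-x_0\subseteq R(M(y)-y)$. Therefore $y+\Delta\subseteq M(y,1/2)\subseteq K_i^2\cap C_1$.

(b) Put $s=d(|U|+1)/L\in[1,\Pd]$. We have $|K_i^s|\ge|U|+1$. This follows from \eqref{EqSlab} with $G=K_i^s$ if $\max_C\ell_i\ge s$, and from $K_i^s=C$ otherwise. By (a), the set $K_i^s\setminus U$ lies in $x_0+(\Gamma\cap\{\ell_i^0\le s\})$. The latter set thus has volume at least one, and $|\Delta|\ge(\kappa^2/s)^d$ by homogeneity.

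(c) Let $\Gamma_0=\{z:\ell_j^0(z)>0\text{ for all }j\in I\}$, which contains $\Gamma\setminus\{0\}$. We have
\[
W_I=\ex^{|\Delta|}Y-\frac{\ex^{|\Delta|}-1}{|\Delta|}Z,\qquad \I(g_I)=Y_0-Z_0,
\]
where
\begin{align*}
Y&=|\Delta|^{-1}\bigl|\{y\in\Sigma_I:\N\subseteq y+\Gamma,\ \N\cap(y+\Delta)\ne\emptyset\}\bigr|,\\
Y_0&=\#\{X\in\N\cap\Sigma_I:\N\setminus\{X\}\subseteq X+\Gamma_0\},\\
Z&=|\{y\in\Sigma_I:\N\subseteq y+\Gamma\}|,\qquad Z_0=|\{y\in\Sigma_I:\N\subseteq y+\Gamma_0\}| .
\end{align*}
Note that $Y,Y_0\le\#(\N\cap U)$ and $Z\le Z_0\le L$. If $y$ contributes to $Z_0$ but not to $Z$, then by (a) there are $X\in\N\cap U$ and $j\in I$ with
\[
\ell_j(y)<\min\nolimits_\N\ell_j\le\ell_j(X)<\ell_j(y)+2R\kappa .
\]
So $y$ lies in one of $\#I$ slabs of the caps $K_j$, and $Z_0-Z\le\Pd\kappa$ by \eqref{EqSlab}.

Let $\mathcal B$ be the event that a point of $\N$ is within distance $\kappa$ of $\partial\Sigma_I$, or that two distinct points $X,X'\in\N\cap U$ satisfy $|\ell_j(X)-\ell_j(X')|\le3R\kappa$ for some $j\in I$. As $\Sigma_I$ is convex and lies in a ball of radius $R$, the $\kappa$-neighbourhood of its boundary has volume $\lesssim\kappa R^{d-1}L$. (John's theorem reduces this to the Euclidean case.) The expected number of pairs as above is at most $\Pd\kappa$, by the Mecke formula and \eqref{EqSlab} applied to $K_j^{1+R}\supseteq U$. Hence $\P(\mathcal B)\le\Pd\kappa$.

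We show that $Y=Y_0$ outside $\mathcal B$. There, each set $y+\Delta$ with $y\in\Sigma_I$ contains at most one point, so
\[
Y=\sum_{X\in\N\cap U}|\Delta|^{-1}\bigl|\{y\in X-\Delta:\ y\in\Sigma_I,\ \N\setminus\{X\}\subseteq y+\Gamma\}\bigr| .
\]
For $y\in X-\Delta$, we have $y\in\Sigma_I$ if and only if $X\in\Sigma_I$. Assume that both hold, and let $X'\in\N\setminus\{X\}$. If $X'\notin U$, then $X'$ lies in both $y+\Gamma$ and $X+\Gamma_0$. If $X'\in U$, there are two possibilities for each $j\in I$. Either $\ell_j^0(X'-X)>3R\kappa$, and then $\ell_j^0(X'-y)>2R\kappa\ge\kappa\|X'-y\|$. Or $\ell_j^0(X'-X)<-3R\kappa$, and then $\ell_j^0(X'-y)<0$. Thus $X'\in y+\Gamma$ if and only if $X'\in X+\Gamma_0$, which proves $Y=Y_0$.

Altogether, $|W_I-\I(g_I)|\le(\Pd\kappa+\one_{\mathcal B})(1+\#(\N\cap U))$. The Cauchy--Schwarz inequality gives (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropRep}]
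For $I\in\J$ and $y\in\Sigma_I$ put
\[
F_{I,y}=y+\Gamma_I,\qquad F'_{I,y}=y+(\Gamma_I\setminus\Delta_I),\qquad
a_{I,y}=(-1)^{\#I+1}\frac{\ex^{-|C\setminus F_{I,y}|}}{|\Delta_I|},
\]
and define $\nu$ by
\[
\int\varphi\,d\nu=\sum_{I\in\J}\int_{\Sigma_I}a_{I,y}\bigl(\varphi(F_{I,y})-\varphi(F'_{I,y})\bigr)\,dy .
\]
Its total mass is zero. By Lemma~\ref{LemTip}(a), both $C\setminus F_{I,y}$ and $C\setminus F'_{I,y}$ lie in $U_I$ and so have volume at most $\Pd$. For a convex body $B\subseteq C$, let
\begin{align*}
\psi^B_{I,y}&=\Lambda_B(F_{I,y})-\Lambda_B(F'_{I,y})\\
&=\Lambda_B(F_{I,y})\Bigl(1-\ex^{|B\cap(y+\Delta_I)|}\one\bigl(\N\cap(y+\Delta_I)=\emptyset\bigr)\Bigr).
\end{align*}
This is a function of $\N\cap U_I$. The first factor does not depend on the points in $y+\Delta_I\subseteq C_1$, while the second factor depends only on these points and is centred under $\P_B$. Hence $\psi^B_{I,y}$ is centred given $\N\setminus C_1$. If $I\not\sim I'$, then functions of $\N\cap U_I$ and of $\N\cap U_{I'}$ are conditionally independent given $\N\setminus C_1$. Therefore
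\begin{equation}\label{EqOrth}
\E_B[\psi^B_{I,y}\psi^B_{I',y'}]=0\qquad\text{for }I\not\sim I' .
\end{equation}

Consider first $B=C$, where $W_C=\sum_I(-1)^{\#I+1}W_I$. The variable $\I(g_I)$ is also a function of $\N\cap U_I$. It is centred given $\N\setminus C_1$, by the Mecke formula for $\N\cap C_1$, because $g_I(x,\cdot)=0$ for $x\notin C_1$. As in \eqref{EqOrth}, the errors $W_I-\I(g_I)$ and $W_{I'}-\I(g_{I'})$ are thus orthogonal unless $I\sim I'$. By \eqref{EqCliques} and Lemma~\ref{LemTip}(c),
\[
\E[(W_C-\I(g))^2]\le\Qd\sqrt\kappa\,\mu ,
\]
with $\Qd$ independent of $\kappa$. We now fix $\kappa$, of the form $1/\Qd$ with a larger exponent, so that this is at most $\delta\mu$. Then $|a_{I,y}|\le\Qd$ by Lemma~\ref{LemTip}(b), and $\nu$ has total variation at most $\Qd\mu$. Lemma~\ref{LemSweep} gives $\E[(W_C-S)^2]\lesssim\delta\mu$. Since $\E[S^2]=\mu$ and $\orc$ is unbiased under each $\P_{C\cap F}$, we conclude that
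\begin{equation}\label{EqAtC}
\E[W_C^2]=(1+O(\sqrt\delta))\mu,\qquad \int|C\cap F|\,\nu(dF)=\E[SW_C]=(1+O(\sqrt\delta))\mu .
\end{equation}

Now let $A=C\setminus B$ satisfy $|A|\le t\mu$ with $t\le1$. For closed convex sets $F,\widetilde F$ we have
\[
\E_B[\Lambda_B(F)\Lambda_B(\widetilde F)]=\exp\bigl(|B\setminus(F\cup\widetilde F)|\bigr).
\]
If $C\setminus F\subseteq U_I$, this differs from its value for $B=C$ by at most $\ex^{|U_I|}|A\cap U_I|$. Similarly, $|B\cap F_{I,y}|-|B\cap F'_{I,y}|=|B\cap(y+\Delta_I)|$ differs from its value for $B=C$ by at most $|A\cap U_I|$. Moreover, $U_I\subseteq V_{2^dL}(y)$ for $y\in\Sigma_I$. In view of \eqref{EqOrth}, \eqref{EqCliques} and $|\Sigma_{I'}|\le L$, replacing $C$ by $B$ changes $\E_C[W_C^2]$ and $\int|C\cap F|\,\nu(dF)$ by at most
\[
\Qd\sum_{I\in\J}\int_{\Sigma_I}|A\cap U_I|\,dy\le\Qd\int_\Sigma|A\cap V_{2^dL}(y)|\,dy\le\Qd\,t^{1/(d^2+1)}\mu ,
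\]
where the last step is Lemma~\ref{LemOverlap}. For $t=1/\Qd$ with a sufficiently large exponent, this is at most $\delta\mu$. Together with \eqref{EqAtC}, the proposition follows.
\end{proof}

\subsection{Proof of Lemma~\ref{LemCont}}

Let $\N$ be the PPP on $C$, $\widehat B=\conv(\N\cap B)$ and $A=C\setminus B$. The symbols $M$, $u$, $V_s$ and $\Sigma$ refer to $C$, and $u_B$ is the Macbeath volume for $B$. Our assumptions ensure $|B|\ge L$.

Call an interior point $x$ of $B$ \emph{regular} if $|A\cap M(x,1/2)|\le2^{-d-2}u(x)$. By the symmetry of $M(x,1/2)$, a regular point has $u_B(x)\ge2^{-d-1}u(x)$. If $y\in M(x,1/2)$, then $M(y)-y\supseteq\frac12(M(x)-x)$, so $x\in M(y)$. Also $x=\frac23y+\frac13z$ with $z=3x-2y\in C$, so $u(x)\ge(2/3)^du(y)$. By Fubini's theorem, the irregular points thus have volume at most
\[
2^{d+2}\int_C\frac{|A\cap M(x,1/2)|}{u(x)}\,dx\le2^{d+2}\int_A\frac{(3/2)^d|M(y)|}{u(y)}\,dy\lesssim|A|\lesssim\delta\mu .
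\]
By Lemma~\ref{LemFacet} for $B$ and \eqref{EqShell}, the regular points outside $\Sigma$ contribute $O(\delta\mu)$ to $\mu(B)=\int_B\P(x\notin\widehat B)\,dx$.

Let $x\in\Sigma$ be regular, $r=4a_dL/\gamma$ and $G=C\cap M(x,r)$. We claim that
\begin{equation}\label{EqCompare}
\P(x\notin\widehat B)\le\P(x\notin\Ch)+|A\cap G|+O(\gamma^{-d^2}\ex^{-L/2}).
\end{equation}
We may assume $|A\cap G|<1$. The last term bounds the probability of the event $\mathcal E_L(x)$ for the body $B$. Outside this event, $x\notin\widehat B$ implies that some closed half-space $H\ni x$ contains no point of $\N\cap B$ and satisfies $|H\cap B|<L$. Then $|H\cap G|<2L$. The body $G$ has the same Macbeath region at $x$ as $C$, so Lemma~\ref{LemMac}(c) for $G$ gives $H\cap G\subseteq M(x,r/2)$. By convexity, $H\cap C\subseteq G$. Therefore either $A\cap G$ contains a point of $\N$, or $H$ contains none and $x\notin\Ch$. This proves \eqref{EqCompare}.

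Finally, if $K\ni x$ is the small cap from Lemma~\ref{LemMac}(b), then $G\subseteq K^{1+r}$ by \eqref{EqCap}. Hence $G\subseteq V_s(x)$ with $s\le\Pd$. Integrating \eqref{EqCompare} and applying Lemma~\ref{LemOverlap} with $t=1/\Pd$ small enough, together with \eqref{EqShell}, we obtain $\mu(B)\le\mu+O(\delta\mu)$. \qed

\end{document}
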